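# Survivors of Multi-virus Competition in Discrete-time SIWS Networks whose Time-varying Rates Preserve the Single-virus Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers competing viruses in the discrete-time layered SIWS (susceptible-infected-water-susceptible) model. The rates of each virus $k$ vary in time, but always define the same single-virus endemic equilibrium, with infection level $x_i^{k*}$ in group $i$. We determine exactly which sets of viruses can survive. We assume at least two nodes (groups or resources), strongly connected layers with transmission inside each group, rates in a compact set, a bound on the sampling period, and distinct endemic levels in each group. Put $R_i^k=1/(1-x_i^{k*})$. A set $S$ is a possible set of survivors if and only if every virus $a$ with $S\ne\{a\}$ satisfies $R_i^a<\prod_{k\in S\setminus\{a\}}R_i^k$ in some group $i$. Every such set is realized by a locally exponentially stable periodic solution. If the viruses have common healing rates and one resource is shared by all groups, the same holds with the product replaced by $1+\sum_{k\in S\setminus\{a\}}(R_i^k-1)$. In one group with one resource, the stronger of two viruses always wins, yet three viruses can coexist, and three can eliminate a stronger fourth.

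## 1 Introduction

In many models of a well-mixed population with constant rates, the strain with the largest reproduction number excludes all others [2]. Recent work proves this principle for further classes of multi-strain models [3,4].

On networks, the two-virus SIS model is monotone and its convergence is well understood [5]. The ordering of the single-virus equilibria appears in [5] as a stability criterion. With three viruses monotonicity is lost, and the results of [6] mainly concern equilibria and their local stability. A shared resource is added to the multi-virus model in [7]. The influence of environmental transmission on coexistence is studied in [8].

Rates that change in time can alter the outcome. Fluctuations can support coexistence through the storage effect [9], and seasonality can let two SIS strains coexist [10]. Switching can also rescue a competitor that loses in each fixed environment [11,12]. These mechanisms allow each competitor's own equilibrium to move with the environment. For time-varying multi-virus SIWS networks, [13] gives conditions for eradication.

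Cui, Liu, Jardón-Kojakhmetov and Cao [1] introduce a different kind of variation. They let the parameters of a virus move inside the set $\Omega_{z^*}$ of all parameter pairs with the same endemic equilibrium $z^*$. For symmetric spreading matrices, they obtain convergence to $z^*$ when the virus is alone [1, Section 3.4] or when all its rivals are subcritical [1, Section 4.4].

Such variation leaves the long-run level of a single virus unchanged, which suggests the following question. *If every virus is supercritical and stays in its own set $\Omega_{z^{k*}}$, which viruses can survive the competition?* To the best of our knowledge, this question has not been considered.

Under the assumptions of Section 2.2, our contributions are as follows.

1) We give a necessary and sufficient condition for one virus to win under every such variation, for any number of viruses and without symmetry.
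2) We characterize all possible sets of survivors, including the cases of equality, and realize each by a locally stable periodic solution. The answer does not depend on the graphs or on the number of resources.
3) We give a second exact characterization for viruses with common healing rates, when one resource is shared by all groups. Here the healing rates can even be constant.

The proofs use three known ideas: row-stochastic averaging as in consensus theory [14], comparison of upper and lower limits [15], and Edmonds' greedy argument for polymatroids [16].

Section 2 describes the model. Section 3 states the main results, and Section 4 treats common healing rates. Section 5 gives examples and Section 6 concludes. The proofs are in the Appendix.

*Notations:* We write $[n]=\{1,\dots,n\}$ and $c_+=\max\{c,0\}$. Vector inequalities are entrywise, and $u\gg v$ means that every entry is strictly larger. A superscript $+$ denotes the value one time step later. Empty products equal $1$ and empty sums equal $0$. The graph of a nonnegative matrix $B$ has an edge $q\to p$ exactly when $B_{pq}>0$.

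## 2 Preliminaries and Model Description

### 2.1 Model Description

We use the model of [1, Section 4.1], with $n\ge1$ groups, $m\ge0$ resources and $l$ viruses. Put $N=n+m$. Nodes $1,\dots,n$ are the groups and the other nodes are the resources. The state $z^k=(x^k,w^k)\in\mathbb R^N$ of virus $k$ consists of its infected fractions and its pathogen concentrations. It evolves by

$$z^k(t+1)=z^k(t)-h\Big(D_f^k(t)-\Big(I-\sum_{a=1}^l Z^a(t)\Big)B_f^k(t)\Big)z^k(t),\tag{1}$$

where $h>0$ is the sampling period, $Z^a=\operatorname{diag}(x^a,\mathbf 0)$, and

$$B_f^k=\begin{bmatrix}[\beta_{ij}^k]&[\beta_{ij}^{wk}]\\ [c_{ji}^{wk}]&\mathbf 0\end{bmatrix},\qquad D_f^k=\operatorname{diag}(\delta_1^k,\dots,\delta_n^k,\delta_1^{wk},\dots,\delta_m^{wk}).$$

The susceptible fraction of group $i$ is $s_i=1-\sum_kx_i^k$.

For each virus we fix a directed graph $\mathcal G^k$ on $[N]$ and a vector $z^{k*}=(x^{k*},w^{k*})\gg\mathbf0$ with $x^{k*}\ll\mathbf 1$. Let $\Omega^k$ be the set of pairs $(B_f,D_f)$ such that $B_f\ge\mathbf0$ has graph $\mathcal G^k$, $D_f$ is a positive diagonal matrix, and

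$$(I-Z^{k*})B_fz^{k*}=D_fz^{k*}.\tag{2}$$

Thus $z^{k*}$ is the endemic equilibrium of virus $k$ alone, for every pair in $\Omega^k$. We define the *strength* and the *odds* of virus $k$ in group $i$ by

$$R_i^k=\frac1{1-x_i^{k*}}>1,\qquad \omega_i^k=R_i^k-1=\frac{x_i^{k*}}{1-x_i^{k*}}.$$

If $m\ge1$, fix constants $w_{\max}^k\ge\max_jw_j^{k*}/\min_ix_i^{k*}$. The system domain is

$$\mathcal E=\{z\ge\mathbf0:\ s_i\ge0,\ w_j^k\le w^k_{\max}\text{ for all }i,j,k\}.$$

### 2.2 Technical Assumptions

**Assumption 1.** We have $N\ge2$. Every $\mathcal G^k$ is strongly connected, has a self-loop at every group, and has no edge from a resource to a resource.

**Assumption 2.** In each group $i$, the levels $x_i^{1*},\dots,x_i^{l*}$ are distinct.

**Assumption 3.** The parameters take values in a compact subset of $\Omega^1\times\dots\times\Omega^l$. At all times and for all $i,j,k$,

$$h\delta_j^{wk}\le1,\qquad h\Big(\delta_i^k+\sum_{a=1}^l\bar\beta_i^a\Big)\le1,\qquad\text{where }\ \bar\beta_i^a=\sum_j\beta_{ij}^a+w^a_{\max}\sum_j\beta_{ij}^{wa}.\tag{3}$$

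Assumptions 1 and 2 hold throughout. A parameter sequence satisfying Assumption 3 is called a *schedule*. It has *common healing rates* if $\delta_i^k(t)$ does not depend on $k$.

**Remark 1 (Meaning of the assumptions).** The self-loops represent transmission inside a group. Assumption 2 excludes ties. Compactness keeps the nonzero rates bounded and away from zero, but does not limit how often they switch. For $l=1$, the second inequality in (3) is the sampling condition used in [1] for endemic behaviour. For general $l$, (3) holds whenever the well-posedness conditions of [1] hold with $2h$ in place of $h$ and the same $w^k_{\max}$.

Virus $k$ *survives* along a trajectory if $z^k(t)\not\to\mathbf0$. A set $S\subseteq[l]$ is *attainable* if it is the set of survivors for some schedule and some $z(0)\in\mathcal E$ with $x^k(0)\ne\mathbf0$ for all $k\in[l]$.

### 2.3 A Normal Form

For $p,q\in[N]$, put

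$$y_p^k=\frac{z_p^k}{z_p^{k*}},\qquad d_p^k=h(D_f^k)_{pp},\qquad P_{pq}^k=\frac{(B_f^k)_{pq}\,z_q^{k*}}{(B_f^kz^{k*})_p}.$$

Let $Y$ be the largest value of any $y_p^k$ on $\mathcal E$, and let $\bar\eta=\big(1+2Y\max_i\sum_k\omega_i^k\big)^{-1}$.

**Lemma 1.**

i) The map $(B_f^k,D_f^k)\mapsto(d^k,P^k)$ is a bijection from $\Omega^k$ onto the pairs in which $d^k\gg\mathbf 0$ and $P^k$ is row-stochastic with graph $\mathcal G^k$. System (1) becomes

$$x_i^{k+}=(1-d_i^k)x_i^k+f_i^ks_i,\qquad f_i^k=d_i^k\omega_i^k(P^ky^k)_i\qquad(i\le n),\tag{4}$$

$$y_p^{k+}=(1-d_p^k)y_p^k+d_p^k(P^ky^k)_p\qquad(p>n).\tag{5}$$

ii) For every schedule, $\mathcal E$ is positively invariant, and on $\mathcal E$

$$d_i^k+\sum_af_i^a\le1.\tag{6}$$

If $x^k(0)\ne\mathbf0$, then $z^k(t)\gg\mathbf0$ for all $t\ge N$.

iii) Condition (3) holds whenever all $d_p^k\le\bar\eta$.

**Proof.** See Appendix A.1.

## 3 Main Results

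For $T\subseteq[l]$, define two measures of the joint strength of $T$ in group $i$:

$$\Pi_i(T)=\prod_{k\in T}R_i^k,\qquad \Sigma_i(T)=1+\sum_{k\in T}(R_i^k-1).$$

They agree when $|T|\le1$. Otherwise $\Sigma_i(T)<\Pi_i(T)$.

### 3.1 Dominant Endemic Behaviour

**Theorem 1.** Let $a\in[l]$ and $T\subseteq[l]\setminus\{a\}$. Consider a schedule and a trajectory in $\mathcal E$ with $x^a(0)\ne\mathbf0$, along which every virus outside $T\cup\{a\}$ dies out. Suppose that either

i) $R_i^a\ge\Pi_i(T)$ for all $i\in[n]$, or

ii) the schedule has common healing rates and $R_i^a\ge\Sigma_i(T)$ for all $i\in[n]$.

Then the trajectory converges to the dominant endemic equilibrium $(\mathbf0,\dots,z^{a*},\dots,\mathbf0)$.

**Proof.** See Appendix A.2.

For $l=1$, Theorem 1 shows that a virus spreading alone converges to its equilibrium under every schedule. For $l=2$ and $x^{1*}\gg x^{2*}$, it shows that virus 1 always wins.

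### 3.2 Possible Sets of Survivors

Our main result is that Theorem 1 i) is the only restriction on the set of survivors.

**Theorem 2 (Product law).** Under Assumptions 1 and 2, the following are equivalent for $S\subseteq[l]$.

i) $S$ is attainable.

ii) For every $a\in[l]$ with $S\neq\{a\}$, there is a group $i$ with $R_i^a<\Pi_i(S\setminus\{a\})$.

iii) For some periodic schedule, (1) has a periodic solution that is locally exponentially stable in $\mathcal E$ and satisfies, at all times, $z^k\gg\mathbf0$ for $k\in S$ and $z^k=\mathbf0$ for $k\notin S$.

**Proof.** See Appendix A.4.

For $a\in S$, condition ii) says that the other survivors can jointly suppress $a$ somewhere, so that $a$ need not take over. For $a\notin S$, it says that the survivors can jointly remove $a$.

**Corollary 1.** The dominant endemic equilibrium of virus $a$ attracts every $z(0)\in\mathcal E$ with $x^a(0)\neq\mathbf0$, under every schedule, if and only if $R_i^a\ge\prod_{k\ne a}R_i^k$ for all $i$.

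**Proof.** See Appendix A.5.

### 3.3 Reproduction Numbers

For $n=1$, equation (2) gives

$$R^k=\frac1{\delta^k(t)}\Big(\beta^k(t)+\sum_j\frac{\beta_j^{wk}(t)\,c_j^{wk}(t)}{\delta_j^{wk}(t)}\Big).$$

So $R^k$ is the host-to-host reproduction number of virus $k$, and it is constant in time. If the parameters are frozen at any instant, an equilibrium containing virus $k$ must have $s=1/R^k$. Hence no frozen system has a coexistence equilibrium. Coexistence is nevertheless possible.

**Corollary 2 (Polygon law).** Suppose that $R_i^k=R^k$ does not depend on $i$, and that $R^1>\dots>R^l$. The attainable sets are exactly $\{1\}$ and the sets $S$ with $|S|\ge3$ such that

- the numbers $\ln R^k$, $k\in S$, are the side lengths of a nondegenerate polygon, and
- the perimeter of this polygon exceeds $\ln R^1$.

In particular, for $l=3$, virus 1 always survives, and all three viruses can survive if and only if $R^1<R^2R^3$. For $l=4$, virus 1 can die out if and only if $R^2<R^3R^4$ and $R^1<R^2R^3R^4$.

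**Proof.** See Appendix A.5.

**Remark 2 (One group needs a resource).** The condition $N\ge2$ cannot be dropped. If $n=1$ and $m=0$, then $x^{k+}=x^k(1+d^k(R^ks-1))$ and

$$s^+-\frac1{R^1}=\Big(1-\sum_kf^k\Big)\Big(s-\frac1{R^1}\Big)+\sum_kd^kx^k\Big(1-\frac{R^k}{R^1}\Big).$$

Let $x^1(0)>0$. Either $s<1/R^1$ at all times, or $s\ge1/R^1$ from some time on. In the second case $x^1$ is eventually nondecreasing and bounded, which forces $s\to1/R^1$. In both cases $\limsup R^ks<1$ for $k\neq1$, so all weaker viruses die out.

## 4 Extension to Common Healing Rates

The schedules constructed for Theorem 2 let different viruses heal at very different speeds. When this is forbidden, the phenomenon remains, with a different exact threshold.

**Theorem 3 (Sum law).** In addition to Assumptions 1 and 2, suppose that one resource has edges to and from every group in every $\mathcal G^k$. The following are equivalent for $S\subseteq[l]$.

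i) $S$ is attainable by a schedule with common healing rates.

ii) For every $a\in[l]$ with $S\ne\{a\}$, there is a group $i$ with $R_i^a<\Sigma_i(S\setminus\{a\})$.

iii) For every $\delta\in(0,\bar\eta/h]$, statement iii) of Theorem 2 holds with a schedule in which $\delta_i^k(t)=\delta$ for all $i,k,t$.

**Proof.** See Appendix A.6.

In iii), only the infection rates and the shedding and decay rates of the resources vary.

## 5 Examples

**One group and one resource.** Let $n=m=1$, $(R^2,R^3,R^4)=(5,4,3)$ and $R^1>5$. Virus 1 defeats each single rival under every schedule. The three rivals together can eliminate it exactly when $R^1<60$. With common healing rates, they can do so exactly when $R^1<10$.

The number $60$ arises from the following idealized sequence.

1. Virus 4 occupies the group and contaminates the resource.
2. Virus 3 displaces it and also contaminates the resource. Both deposits are retained.
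3. Virus 2 displaces virus 3, leaving $s=1/5$, and its turnover then slows down.
4. Viruses 3 and 4 return from the resource one after the other, reducing $s$ to $1/20$ and then to $1/60$.

While this last state is held, a directly transmitted virus with $R^1<60$ decays. Appendix A.4 closes such a sequence into a stable cycle.

**Two groups.** Let the strengths of three viruses in the two groups be $(7,2)$, $(2,7)$ and $(\kappa,\kappa)$, with $\kappa>7$. If $\kappa<14$, the attainable sets are $\{3\}$, $\{1,2\}$ and $\{1,2,3\}$. If $\kappa\ge14$, only $\{3\}$ is attainable.

## 6 Conclusion and Discussion

Under Assumptions 1–3, we have determined all possible sets of survivors when time-varying rates preserve each virus's own endemic equilibrium. The strengths of rival viruses multiply. With common healing rates and a shared resource, their odds add instead.

The periodic solutions that we construct are only shown to be locally stable. The construction uses long periods and widely separated rates, and gives no bound on either. The thresholds under a prescribed bound on the ratio of the rates remain open.

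## Appendix

### A.1 Proof of Lemma 1

i) Equation (2) says that $h(B_f^kz^{k*})_i=d_i^k\omega_i^k$ at a group and $h(B_f^kz^{k*})_p=d_p^kz_p^{k*}$ at a resource. These identities recover $B_f^k$ from $(d^k,P^k)$, which gives the bijection. Since $(B_f^kz^k)_p=(B_f^kz^{k*})_p(P^ky^k)_p$, they also give (4) and (5).

ii) On $\mathcal E$ we have $f_i^a\le h\bar\beta_i^a$, so (3) gives (6). Nonnegativity is preserved, and

$$s_i^+=s_i\Big(1-\sum_af_i^a\Big)+\sum_kd_i^kx_i^k\ge\min_kd_i^k>0.$$

A resource $p$ has only groups as in-neighbours, so $z_p^{k*}(P^ky^k)_p\le z_p^{k*}/\min_ix_i^{k*}\le w^k_{\max}$. Hence $\mathcal E$ is invariant.

By (3), $d_i^k<1$, so a positive group coordinate stays positive. If a node is positive from time $t\ge1$ on, its out-neighbours are positive from time $t+1$ on. Strong connectivity gives the last claim.

iii) This follows from $h\bar\beta_i^a\le d_i^a\omega_i^aY$. ∎

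### A.2 Proof of Theorem 1

Define

$$\pi_i(u)=\prod_{k\in T}(1+u\omega_i^k)\ \text{ in case i)},\qquad \pi_i(u)=1+u\sum_{k\in T}\omega_i^k\ \text{ in case ii)}.$$

The function $\pi_i$ is convex on $[0,1]$, with $\pi_i(0)=1$ and $\pi_i(1)\le R_i^a$. Therefore

$$\pi_i(u)\le1+u\omega_i^a\qquad(0\le u\le1).\tag{7}$$

The hypothesis and Assumption 2 also give $x^{a*}\gg x^{k*}$ for $k\in T$.

Let $\mathcal L$ be the compact set of accumulation points of the trajectory. The viruses outside $T\cup\{a\}$ vanish on $\mathcal L$. By compactness, every point of $\mathcal L$ is the one-step image of a *predecessor* in $\mathcal L$, under a limit of parameter values of the schedule. This limit lies in $\prod_k\Omega^k$, satisfies (3), and has common healing rates in case ii). Put

$$M_k=\max_{\mathcal L}\max_py_p^k,\qquad \lambda=\min_{\mathcal L}\min_py_p^a,\qquad \mu=1-\lambda,\qquad M=\max_{k\in T}M_k,$$

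with $M=0$ if $T=\emptyset$.

Each $M_k$, and also $\lambda$, is attained at a group. Indeed, if it is attained at a resource $p$, then (5) and $d_p^k>0$ show that the in-neighbours of $p$ attain it at the predecessor.

*Step 1: $M_a\le1$ and $M\le\mu\le 1$. Moreover, $M<\mu$ if $0<\mu<1$.*

Let $k\in T\cup\{a\}$ with $M_k>0$, attained at group $i$. Put $c=1$ if $k=a$, and $c=1-\lambda x_i^{a*}$ otherwise. On $\mathcal L$ we have $s_i\le c-x_i^k$, and in particular $M_kx_i^{k*}\le c$. Apply (4) and (6) at the predecessor. Dropping the indices $i,k$ on $x,d,f,\omega$, we obtain

$$M_kx^*\le(1-d-f)x+fc\le(1-d)M_kx^*+f(c-M_kx^*).$$

Since $f\le d\omega M_k$ and $x^*/\omega=1-x^*$, this gives $1-x^*\le c-M_kx^*$.

For $k=a$ we get $M_a\le1$, hence $0\le\mu\le1$. For $k\in T$ we get $M_k\le1-\lambda x_i^{a*}/x_i^{k*}$. This is at most $\mu$, and is less than $\mu$ if $\lambda>0$. The claims follow.

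*Step 2: Fix a group $i$. Put $c=1-\lambda x_i^{a*}>0$ and $X_A=\sum_{k\in A}x_i^k$. Then, on $\mathcal L$,*

$$X_T\le c-\frac c{\pi_i(M)}.\tag{8}$$

*The inequality is strict if $|T|\ge2$ and $M=1$.*

Drop the index $i$ and put $\alpha_k=M\omega^k$. On $\mathcal L$ we have $f^k\le d^k\alpha_k$ for $k\in T$, and $s\le c-X_A$ for $A\subseteq T$.

*Case i).* Put $\sigma_A=c\prod_{k\in A}(1+\alpha_k)^{-1}$. We prove by induction on $|A|$ that $X_A\le c-\sigma_A$ on $\mathcal L$ for every $A\subseteq T$. This is trivial for $A=\emptyset$.

Let $|A|=r\ge1$, and suppose that $\max_{\mathcal L}X_A=c-\sigma_A+e$ with $e\ge0$. At the predecessor of a maximizer, order $A=\{k_1,\dots,k_r\}$ so that $d^{k_1}\le\dots\le d^{k_r}$. Put

$$A_j=\{k_1,\dots,k_j\},\quad f=\sum_{k\in A}f^k,\quad\gamma_j=1-d^{k_j}-f,\quad v_j=\sigma_{A_{j-1}}-\sigma_{A_j}=\alpha_{k_j}\sigma_{A_j}.$$

By (6), $1>\gamma_1\ge\dots\ge\gamma_r\ge0$. Set $\gamma_{r+1}=0$. Summation by parts and the induction hypothesis give

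$$\begin{aligned}c-\sigma_A+e&\le\sum_j\gamma_jx^{k_j}+fc=\sum_j(\gamma_j-\gamma_{j+1})X_{A_j}+fc\\&\le\sum_j\gamma_jv_j+\gamma_re+fc\\&=c-\sigma_A-\sum_jd^{k_j}v_j+f\sigma_A+\gamma_re.\end{aligned}$$

Using $f\le\sum_jd^{k_j}\alpha_{k_j}$, we find

$$(1-\gamma_r)e+\sum_jd^{k_j}\alpha_{k_j}(\sigma_{A_j}-\sigma_A)\le0.$$

All terms are nonnegative, so $e=0$, which completes the induction. If $r\ge2$ and $M>0$, the term $j=1$ is positive. Then $e\ge0$ is impossible and the bound is strict.

*Case ii).* Let $G=\max_{\mathcal L}X_T\le c$ and $\alpha=\sum_{k\in T}\alpha_k$. At the predecessor of a maximizer, let $d$ be the common rate and $f=\sum_{k\in T}f^k$. By (4) and (6), $G\le(1-d-f)G+fc$. Hence

$$dG\le f(c-G)\le d\alpha(c-G),$$

which is (8).

Suppose that $M=1$ and $G=c\alpha/(1+\alpha)$. Then $\lambda=0$, $c=1$ and $f=d\alpha$. Thus $(P^ky^k)_i=1$ at the predecessor for every $k\in T$. Since $y^k\le\mathbf1$ and $P_{ii}^k>0$, we get $y_i^k=1$ there. Therefore $G\ge\sum_{k\in T}\omega^k/(1+\omega^k)$. For $|T|\ge2$ this exceeds $\alpha/(1+\alpha)$, a contradiction.

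*Step 3: $\lambda>0$.*

Suppose that $\lambda=0$, so that $c=1$. By (7) and (8), in every group and on $\mathcal L$,

$$X_T\le1-\frac1{\pi_i(M)}\le1-\frac1{R_i^a}=x_i^{a*}.$$

The second inequality is strict if $M<1$ or $|T|=1$. Otherwise the first is strict, by Step 2. By compactness and Lemma 1 ii), there are $\varepsilon>0$ and $t_0\ge N$ such that $y^a(t_0)\ge\varepsilon\mathbf1$ and

$$\sum_{k\ne a}x_i^k(t)\le(1-\varepsilon)x_i^{a*}\qquad\text{for all }i\text{ and }t\ge t_0.$$

If $y^a(t)\ge\varepsilon\mathbf1$ at a time $t\ge t_0$, then, dropping the indices $i,a$,

$$x^+\ge(1-d-f)\varepsilon x^*+f\big(1-(1-\varepsilon)x^*\big)=(1-d)\varepsilon x^*+f(1-x^*)\ge\varepsilon x^*,$$

because $f\ge d\omega\varepsilon$. Equation (5) preserves the same bound at the resources. Hence $\lambda\ge\varepsilon$, a contradiction.

*Step 4: $\mu=0$.*

Let $\lambda$ be attained at group $i$. At the predecessor, $f\ge d\omega\lambda$ for virus $a$, and (8) gives

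$$\lambda x^*=(1-d-f)x+f(1-X_T)\ge(1-d)\lambda x^*+f(c-X_T)\ge(1-d)\lambda x^*+\frac{d\omega\lambda c}{\pi_i(M)}.$$

Since $\lambda>0$, it follows that $\pi_i(M)\ge c/(1-x_i^{a*})=1+\mu\omega_i^a$. By (7), $M\ge\mu$. As $\mu<1$, Step 1 forces $\mu=0$.

Thus $M=0$ and $\lambda=M_a=1$. So $\mathcal L$ consists of the dominant endemic equilibrium of virus $a$ alone. ∎

### A.3 Limits of Long Switching Sequences

Fix a nonempty $S\subseteq[l]$ and $\eta\in(0,\bar\eta]$. Since $Y\omega_i^k\ge R_i^k$, we have $\eta(1+2R_i^k)\le1$. Put

$$\mathcal E_S=\{z\in\mathcal E:z^k\gg\mathbf0\text{ for }k\in S\},\qquad\mathcal F=\{z\in\mathcal E:z^k=\mathbf0\text{ for }k\notin S\}.$$

A *letter* is the map (4)–(5) with rates $d_p^k\in[0,\eta]$ and row-stochastic matrices $P^k$ whose graphs are subgraphs of $\mathcal G^k$. Coordinates with rate zero are *frozen*. A *word* is a finite composition of letters. Letters are polynomial, satisfy (6), and map each of $\mathcal E$, $\mathcal E_S$ and $\mathcal F$ into itself.

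A *move* is a $C^1$ map $\Phi:U\to\mathcal E$, with $U$ relatively open in $\mathcal E$, such that on every compact subset of $U\cap\mathcal E_S$ it can be approximated by words, uniformly together with first derivatives.

Approximation is required only on $\mathcal E_S$. A move may therefore raise a virus of $S$ from level zero, which represents growth from an arbitrarily small positive level.

**Lemma 2.**

i) If $\Phi_1$ and $\Phi_2$ are moves with domains $U_1$ and $U_2$, then $\Phi_2\circ\Phi_1$ is a move on $U_1\cap\Phi_1^{-1}(U_2)$.

ii) Write a letter as $G(\xi,v)=(g(\xi,v),v)$, where $v$ collects the frozen coordinates. Let $\Phi(\xi,v)=(\varphi(v),v)$ be a $C^1$ map from a relatively open set $U$ to $\mathcal E$. Suppose that, for every $z\in U\cap\mathcal E_S$, we have $G^t(z)\to\Phi(z)$ and $\partial_\xi g$ has spectral radius below $1$ at $\Phi(z)$. Then $\Phi$ is a move.

iii) Suppose that a move is identically equal to $\bar z$ on a neighbourhood of a point $\bar z\in\mathcal E_S\cap\mathcal F$. Then statement iii) of Theorem 2 holds.

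**Proof.** i) Let $K$ be a compact subset of the domain and of $\mathcal E_S$. The maps $\Phi_2$ and $D\Phi_2$ are uniformly continuous on a compact neighbourhood of $\Phi_1(K)$ in $U_2$. So we can choose a word $W_1$ such that $W_1(K)\subset U_2$ and $\Phi_2\circ W_1$ is $C^1$-close to $\Phi_2\circ\Phi_1$ on $K$. The set $W_1(K)$ is a compact subset of $U_2\cap\mathcal E_S$. Choose a word $W_2$ approximating $\Phi_2$ on it, and take $W_2\circ W_1$.

ii) Fix $z_0\in U\cap\mathcal E_S$. In a suitable norm, $\|\partial_\xi g\|\le\kappa<1$ near $\Phi(z_0)$. For all $z\in U\cap\mathcal E_S$ near $z_0$, both the fixed point $\Phi(z)$ and some common iterate $G^{t_0}(z)$ lie close to $\Phi(z_0)$. Hence $G^t\to\Phi$ locally uniformly.

The derivative $J_t$ of the $\xi$-component of $G^t$ satisfies $J_{t+1}=(\partial_\xi g)J_t+(0,\partial_vg)$. The coefficients converge locally uniformly, and the linear part eventually has norm at most $\kappa$. So $J_t$ converges locally uniformly to $(I-\partial_\xi g)^{-1}(0,\partial_vg)$, evaluated at $\Phi(z)$. Differentiating $g(\varphi(v),v)=\varphi(v)$ identifies this limit with $(0,D\varphi)$.

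iii) Let $K$ be the intersection of $\mathcal E$ with a closed ball of radius $\varepsilon$ about $\bar z$. Take $\varepsilon$ so small that $K\subset\mathcal E_S$ and $K$ lies inside the open set on which the move is constant. Some word $W$ satisfies $|W-\bar z|<\varepsilon$ and $\|DW\|<1/2$ on $K$.

In each letter of $W$, replace the zero rates by small positive ones, and perturb $P^k$ so that its graph is $\mathcal G^k$. The two strict inequalities persist. By Lemma 1, periodic repetition of the perturbed word is a schedule.

Its period map is a contraction of the convex set $K$ into the interior of $K$ relative to $\mathcal E$. It also maps $K\cap\mathcal F$ into itself. Its fixed point therefore lies in $\mathcal E_S\cap\mathcal F$ and generates the required solution. ∎

The next lemma describes the dynamics inside one group.

**Lemma 3.** Let $c\in[0,1]$ and $\alpha\ge0$. Let $b$ be the strongest member of a nonempty set $A$ of viruses in a given group, and put $\hat x=c-(1+\alpha)/R^b$. Consider a solution of

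$$x^{k+}=x^k(1-\eta+\eta R^ks)\quad(k\in A),\qquad X^+=(1-\eta)X+\eta\alpha s,\qquad s=c-X-\sum_{k\in A}x^k,$$

along which $x^k,X,s\ge0$ and $\eta\big(1+\alpha+\sum_{k\in A}R^kx^k\big)\le1$.

i) If $\hat x>0$ and $x^b(0)>0$, then $x^b\to\hat x$, $s\to1/R^b$, and $x^k\to0$ for $k\in A\setminus\{b\}$.

ii) If $\hat x<0$ and $A=\{b\}$, then $x^b\to0$ and $s\to c/(1+\alpha)$.

In both cases, the Jacobian at the limit has spectral radius below $1$.

**Proof.** In case i), we have

$$s^+=s\Big(1-\eta\alpha-\eta\sum_{k\in A}R^kx^k\Big)+\eta(c-s)\ge\eta c>0.$$

So $x^k/x^b$ decreases geometrically for $k\ne b$, and $x^k\to0$.

In both cases, write $x=x^b$, $R=R^b$ and $\theta=\alpha/(1+\alpha)$. Let bars denote upper and lower limits. The affine recursion for $X$ has slope $1-\eta-\eta\alpha\in[0,1)$, so

$$\theta(c-\overline x)\le\underline X\le\overline X\le\theta(c-\underline x).$$

The map $x\mapsto x(1-\eta+\eta R(c'-x))$ is nondecreasing in both $x$ and $c'$ on $[0,1]$. For constant $c'$, its positive orbits tend to $(c'-1/R)_+$. Comparison gives

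$$\overline x\le(c-1/R-\underline X)_+\le\big((1-\theta)\hat x+\theta\overline x\big)_+,$$

and hence $\overline x\le\hat x_+$. In case i), it also gives

$$\underline x\ge c-1/R-\overline X\ge(1-\theta)\hat x+\theta\underline x,$$

and hence $\underline x\ge\hat x$. The stated limits follow.

In case ii), the eigenvalues are $1-\eta-\eta\alpha$ and $1-\eta+\eta Rc/(1+\alpha)$. Both lie in $[0,1)$.

In case i), they are the numbers $1-\eta+\eta R^k/R\in(0,1)$ for $k\neq b$, together with the eigenvalues of

$$\begin{bmatrix}1-\eta-\eta\alpha&-\eta\alpha\\-\eta R\hat x&1-\eta R\hat x\end{bmatrix}.$$

Conjugation by $\operatorname{diag}(-1,1)$ gives a nonnegative matrix with row sums $1-\eta$ and $1$ and with a positive lower-left entry. Both row sums of its square are less than $1$. ∎

### A.4 Proof of Theorem 2

*i) ⇒ ii).* If ii) fails for some $a$, apply Theorem 1 with $T=S\setminus\{a\}$. The set of survivors is then $\{a\}$, contrary to $S\ne\{a\}$.

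*iii) ⇒ i).* Start at an interior point of $\mathcal E$ close to the periodic solution.

*ii) ⇒ iii).* Condition ii) implies $S\ne\emptyset$. We construct a move as in Lemma 2 iii).

*Step 1: Elementary moves.* In each of the following letters, the coordinates mentioned have rate $\eta$ and all others are frozen. The limits of their iterates are moves by Lemma 2 ii). For Contest and Decay we use Lemma 3 with $\alpha=X=0$.

- **Copy** virus $k$ along an edge $q\to p$ of $\mathcal G^k$, with $q\ne p$. The coordinate $z_p^k$ evolves with $P_{pq}^k=1$, by an affine recursion with slope in $[0,1)$. The domain is $\mathcal E$. If $p$ is a resource, the move sets $y_p^k=y_q^k$. If $p$ is a group $i$, it sets
$$x_i^k=\frac{\omega_i^ky_q^k}{1+\omega_i^ky_q^k}\Big(1-\sum_{k'\ne k}x_i^{k'}\Big).$$
In particular, if $y_q^k=1$ and $x_i^k=0$ beforehand, it divides $s_i$ by $R_i^k$.

- $\mathbf{Contest}_i(A)$, for $\emptyset\ne A\subseteq S$. The coordinates $x_i^k$, $k\in A$, evolve with $P_{ii}^k=1$. Let $b$ be the strongest member of $A$ at $i$, and let $c=1-\sum_{k\notin A}x_i^k$. On the domain $\{cR_i^b>1\}$, the move sets $x_i^b=c-1/R_i^b$, and sets $x_i^k=0$ for the other $k\in A$. If $c=1$, then $b$ is left alone in group $i$ with $y_i^b=1$, and we say that $b$ *holds* $i$.

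- $\mathbf{Decay}_i(a)$, for $a\in[l]$. The coordinate $x_i^a$ evolves with $P_{ii}^a=1$. On the domain $\{(1-\sum_{k\ne a}x_i^k)R_i^a<1\}$, the move sets $x_i^a=0$.

To **erase** virus $k$ from node $p$, copy it along the edges of a spanning out-tree of $\mathcal G^k$ rooted at $p$, working away from the root. Whenever $z_p^k=0$, this gives $z^k=\mathbf0$. It changes no other virus.

Domains of moves are relatively open. Thus a composition that is defined at a state is also defined near that state.

*Step 2: Stacking.* Fix a group $i$ and $\emptyset\ne A\subseteq S$, and let $b$ be the strongest member of $A$ at $i$. We build a move $\mathrm{Stack}_i(A)$ that changes only viruses of $A$ and sends $\mathbf0$ to a state satisfying

$$s_i=1/\Pi_i(A),\qquad x_i^k>0\ \ (k\in A),\qquad z_p^b=0\ \ (p\ne i).\tag{9}$$

For each $k\in A\setminus\{b\}$, choose an in-neighbour $p_k\ne i$ of $i$ in $\mathcal G^k$. It exists because $N\ge2$. If $p_k$ is a group, put $j_k=p_k$. Otherwise let $j_k$ be an in-neighbour of $p_k$ in $\mathcal G^k$, which is a group and may equal $i$. Put $A_j=\{k\in A\setminus\{b\}:j_k=j\}$.

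To *load* $k\in A_j$, apply $\mathrm{Contest}_j$ to $k$ together with the members of $A_j$ that are weaker than $k$ at $j$. Then, if $p_k$ is a resource, copy $k$ from $j$ to $p_k$.

Suppose that group $j$ is initially empty and that the members of $A_j$ are loaded in increasing order of strength at $j$. Then every such contest has $c=1$. Immediately after $k$ is loaded, it holds $j$ and $y_{p_k}^k=1$.

The move $\mathrm{Stack}_i(A)$ consists of the following operations.

1. Load the members of $A_i$ in increasing order of strength at $i$. For these viruses $p_k$ is a resource, so the values $y_{p_k}^k=1$ are retained.
2. Apply $\mathrm{Contest}_i(A)$. Now $b$ holds $i$, and $s_i=1/R_i^b$.
3. Copy each $k\in A_i$ from $p_k$ to $i$.
4. For each $j\ne i$, take the members $k$ of $A_j$ in increasing order of strength at $j$. Load $k$, and immediately copy it from $p_k$ to $i$.

Starting from $\mathbf0$, each copy into $i$ divides $s_i$ by $R_i^k$. Virus $b$ is changed only at $i$. This proves (9).

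*Step 3: Resetting.* With $i,A,b$ as above, fix a node $p\ne i$. Let $\mathrm{Reset}_i(A)$ be $\mathrm{Contest}_i(A)$, followed by erasing every $k\in A\setminus\{b\}$ from $i$ and erasing $b$ from $p$.

This move changes only viruses of $A$. It is defined at, and sends to $\mathbf0$, every state in which the viruses outside $A$ vanish and $b$ vanishes away from $i$. In particular, it sends $\mathrm{Stack}_i(A)(\mathbf0)$ to $\mathbf0$.

*Step 4: The case $|S|\ge2$.* For $a\in[l]$, put $A=S\setminus\{a\}$, and use ii) to choose $i$ with $R_i^a<\Pi_i(A)$. Let $K_a$ be the following composition, applied from left to right:

$$\mathrm{Stack}_i(A),\qquad\mathrm{Decay}_i(a),\qquad\text{erase }a\text{ from }i,\qquad\mathrm{Reset}_i(A).$$

By (9), the state $\mathrm{Stack}_i(A)(\mathbf0)$ lies in the domain of $\mathrm{Decay}_i(a)$. It has $z^a=\mathbf0$, so the two middle operations leave it unchanged. Hence $K_a$ is defined near $\mathbf0$ and fixes $\mathbf0$. On its whole domain, $K_a$ sets $z^a$ exactly to zero, and it changes no virus outside $S\cup\{a\}$.

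Let $b$ now be the strongest member of $S$ in group 1. Define $\Psi$ by applying $K_a$ for every $a\notin S$, then $K_b$, and then $\mathrm{Reset}_1(S)$. From any state near $\mathbf0$, virus $b$ and all viruses outside $S$ vanish before the last operation. By Step 3, $\Psi\equiv\mathbf0$ near $\mathbf0$.

Put $\tilde z=\mathrm{Stack}_1(S)(\mathbf0)$. The move

$$\Phi=\mathrm{Stack}_1(S)\circ\Psi\circ\mathrm{Reset}_1(S)$$

is identically equal to $\tilde z$ on a relatively open neighbourhood $U$ of $\tilde z$.

Let $H$ be the $N$-th iterate of a letter in which all rates equal $\tau>0$ and each $P^k$ has graph $\mathcal G^k$. By (9) and Lemma 1 ii), $\bar z=H(\tilde z)$ belongs to $\mathcal E_S\cap\mathcal F$. For small $\tau$ it also belongs to $U$. Lemma 2 iii) now applies to $H\circ\Phi$.

*Step 5: The case $S=\{b\}$.* Let $\bar z$ be the dominant endemic equilibrium of $b$. For each $a\ne b$, choose $i$ with $R_i^a<R_i^b$, apply $\mathrm{Decay}_i(a)$, and erase $a$ from $i$. These moves fix $\bar z$, and together they send a neighbourhood of $\bar z$ into $\mathcal F$.

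Next apply $\mathrm{Contest}_i(\{b\})$ in every group, and copy $b$ into every resource from an in-neighbour. The whole composition is identically $\bar z$ near $\bar z$, so Lemma 2 iii) applies. ∎

### A.5 Proofs of Corollaries 1 and 2

In Corollary 1, sufficiency is Theorem 1 with $T=[l]\setminus\{a\}$. Conversely, suppose that the inequality fails for $a$ in some group, so that $l\ge2$. If another virus satisfies its own inequality in every group, then that virus wins whenever it is present. If no virus does, then $S=[l]$ satisfies Theorem 2 ii) and is attainable. In either case, virus $a$ does not always win.

For Corollary 2, we check Theorem 2 ii). A singleton satisfies it only if it is $\{1\}$. A pair violates it at its stronger member. For $|S|\ge3$, the conditions with $a\in S$ say that each $\ln R^a$ is less than the sum of the others, which is the polygon condition. If $1\notin S$, the conditions with $a\notin S$ reduce to $R^1<\prod_{k\in S}R^k$. If $1\in S$, both these conditions and this inequality hold automatically. ∎

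### A.6 Proof of Theorem 3

The implications iii) ⇒ i) ⇒ ii) follow as in Appendix A.4, using Theorem 1 ii).

Assume ii), so that $S\neq\emptyset$, and put $\eta=h\delta$. We now allow only letters with $d_i^k=\eta$ in every group. Lemma 2 holds for this smaller alphabet with the same proof, because the perturbation in part iii) leaves nonzero rates unchanged. Let $p_0$ be the shared resource, and write $u_k=y_{p_0}^k$.

*Step 1: The moves.* For a group $i$ and sets $A'\subseteq A\subseteq[l]$, define a letter as follows. Here a coordinate *draws on* a node if its row of $P^k$ is concentrated on that node.

- In group $i$, the viruses of $A$ draw on $i$. Every other group coordinate draws on $p_0$.
- At $p_0$, the viruses of $A'$ draw on $i$ at rate $\eta$. The other $u_k$ are frozen.
- At every other resource, each virus draws on a fixed in-neighbour at rate $\eta$.

Group $i$ obeys the system of Lemma 3 with

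$$c=1,\qquad X=\sum_{k\notin A}x_i^k,\qquad\alpha=\sum_{k\notin A}\omega_i^ku_k,$$

and $\alpha$ depends only on frozen coordinates.

The remaining variables form a cascade. It consists, in this order, of the individual $x_i^k$ with $k\notin A$, the $u_k$ with $k\in A'$, the total infected fractions of the other groups, the individual fractions in those groups, and the other resources. Each obeys an affine recursion whose coefficients depend on earlier variables. The slope is $1-\eta-\eta\sum_k\omega_j^ku_k$ for the total of group $j$, and $1-\eta$ otherwise. By (6), all these slopes lie in $[0,1-\eta]$. If $A=\emptyset$, group $i$ is treated like the other groups.

Consequently, in the cases of Lemma 3 and in the case $A=\emptyset$, the whole state converges to a linearly stable limit that is a smooth function of the frozen $u_k$. Lemma 2 ii) gives three moves, for which we record the effect on $u$.

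- $E_i(A,A')$, for $\emptyset\ne A\subseteq S$ with strongest member $b$ at $i$, on the domain $\{\alpha<\omega_i^b\}$. It sets $u_k=0$ for $k\in A'\setminus\{b\}$. If $b\in A'$, it sets $u_b=1-\alpha/\omega_i^b$.
- $F_i(a)$, obtained from $A=A'=\{a\}$, on the domain $\{\alpha>\omega_i^a\}$. It sets $u_a=0$.
- $Q$, obtained from $A=\emptyset$, on $\mathcal E$. It keeps $u$ and makes the whole state a function of $u$, with $x_j^k=\omega_j^ku_k/(1+\sum_{k'}\omega_j^{k'}u_{k'})$.

*Step 2: The cycle.* Let $\mathbf1_S$ be the indicator vector of $S$, and let $\bar z$ be the value of $Q$ at $u=\mathbf1_S$. Then $\bar z\in\mathcal E_S\cap\mathcal F$. For each $a$ with $S\ne\{a\}$, use ii) to choose a group $i(a)$ with

$$\omega_{i(a)}^a<\sum_{k\in S\setminus\{a\}}\omega_{i(a)}^k.$$

List $S=\{k_1,\dots,k_r\}$ in increasing order of strength in group 1, and put $b=k_r$. Starting near $\bar z$, apply the following moves.

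1. Apply $F_{i(a)}(a)$ for each $a\notin S$. These moves are defined because $u$ is near $\mathbf1_S$. Afterwards $u_a=0$ exactly for all $a\notin S$.
2. If $r\ge2$, apply $F_{i(b)}(b)$, which is defined for the same reason. Then apply $E_1(S,S\setminus\{b\})$, for which $\alpha=0$. Afterwards $u=\mathbf0$ exactly.
3. For $j=1,\dots,r$, apply $E_1(\{k_1,\dots,k_j\},\{k_j\})$. Each time $\alpha=0$, so the move sets $u_{k_j}=1$. Afterwards $u=\mathbf1_S$ exactly.
4. Apply $Q$.

The composition is identically equal to $\bar z$ near $\bar z$. Lemma 2 iii) gives the required periodic solution, under a schedule in which every healing rate equals $\delta$. ∎
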